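\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qh}{\overline{q}}
\newcommand{\ql}{\underline{q}}
\newcommand{\yh}{\overline{y}}
\newcommand{\yl}{\underline{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Greed Itself Leads to Chaos:\\ One Economy in Which Every Greedy Learning Rule is Chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether incentives alone can force chaos in a production economy, regardless of how the firms learn. We construct a single multi-good Tullock contest, with linear costs and capital constraints, in which \emph{every} greedy learning rule is chaotic. A rule is greedy if its trajectories depend continuously on the starting point and each firm shifts capital toward the good with the higher marginal revenue. The firms may use different algorithms, at speeds that vary arbitrarily with time and history. Under every such rule, the order in which three firms change their investments can spell out any binary sequence with infinitely many ones. Every autonomous greedy rule has positive topological entropy and is Li-Yorke chaotic. This includes Gradient Ascent with all sufficiently small step sizes and the continuous-time gradient and best-response dynamics. If firms instead rank goods by revenue at the current prices, then the same behavioral conditions, with zero tolerance, force prices to converge to market equilibrium in every economy. Earlier proofs of chaos in learning choose the game or the step size to suit the algorithm. Our proof instead embeds in the economy an asynchronous circuit that works at all speeds, and derives chaos from the metastability of its three arbiters.
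\end{abstract}

\section{Introduction}

A firm that competes in several markets must repeatedly decide how to divide its capital among them. Miners choosing among blockchains and contestants choosing among crowdsourcing tasks both face this problem. The standard model is Cournot competition with isoelastic demands or, equivalently, a collection of simultaneous Tullock contests. In this model a firm can evaluate a market in two ways. A \emph{price-following} firm looks at the revenue that one unit of money earns at the current price. A \emph{greedy} firm looks at its marginal revenue, which accounts for its own effect on the price.

Cheung, Leonardos and Piliouras~\cite{CLP} proposed that this difference decides whether learning is stable. They proved that Gradient Ascent (GA) by greedy firms can be Li-Yorke chaotic, and that Proportional Response (PR) by price-following firms always converges. This comparison changes the algorithm together with the signal, and the chaos in it comes from overshooting. Their chaotic map is $x\mapsto x+\eta(c/x-\alpha)$, with step size $\eta$, cost $\alpha$ and $c=(n-1)/n^2$. Price-following firms that ran GA would obey the same formula with $c=1/n$, and the two maps are conjugate after a change of step size. The authors expect stability to return at smaller steps. It therefore remains open whether greed causes chaos, or whether greedy firms only need a more careful algorithm.

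\paragraph{Our contribution.}
We show that greed can cause chaos on its own. Our main result, Theorem~\ref{thm:main}, gives one economy in the model of~\cite{CLP} in which all greedy rules are chaotic. Each firm in this economy values at most two goods. Apart from continuity, we ask only two things of its behavior: it does not move money toward the good whose marginal revenue is noticeably lower, and it does not ignore a persistent difference forever. We impose no bound on the ratios between the firms' speeds.

The theorem covers GA, multiplicative weights, optimistic and extragradient methods and damped best response, with constant or vanishing small steps, and any mixture of these among the firms. For every such rule, a fixed decoding of three firms' investments produces all binary sequences with infinitely many ones as the starting point varies. If the rule is autonomous, it has positive topological entropy and is Li-Yorke chaotic. To our knowledge, no game of any kind was previously known to force chaos for such a class of rules.

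The complementary result, Theorem~\ref{thm:price}, is much easier. If firms meet the same two requirements exactly, but for the price signal, then prices converge to market equilibrium in every economy. In our economy, therefore, one and the same algorithm, such as gradient flow, converges on prices and is chaotic on marginal revenues.

Period-three orbits, Lyapunov exponents and simulations of known attractors all require an equation of motion, and we have none. We use ideas from asynchronous hardware instead. The economy implements three oscillators, each pair of which shares a lock. By continuity, a close contest for a lock can stay undecided for arbitrarily long, and meanwhile the third oscillator runs ahead. Between a starting point at which one oscillator runs ahead forever and a starting point at which another does, there is always one at which the third does. Repeating this subdivision produces chaos.

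\paragraph{Other Related Work.}
Chaos at large step sizes is known for multiplicative weights~\cite{PPP}, for a broad class of regularizers~\cite{BCF}, and for adaptive rates that stay large~\cite{VMFP}. In continuous time, it has been found for replicator dynamics~\cite{SAF,AFP} and for autobidding dynamics~\cite{AGPS}. The last of these builds on the circuit gadgets of~\cite{PPSSZ}. All these arguments use the specific form of the dynamics. Closest to our model, Ghosh~\cite{Ghosh} constructs attracting periodic orbits of best-response dynamics in lottery Blotto games for prescribed constant speeds. He also gives other concave games in which convergence fails for all constant speeds.

Impossibility theorems that cover general classes of dynamics conclude that convergence fails. Examples are the construction of Hofbauer and Swinkels for myopic adjustment (see~\cite{HS}), the theorem of Hart and Mas-Colell on uncoupled dynamics~\cite{HM}, and the topological obstructions of~\cite{MPPS,SFJP}. Their conclusions are compatible with simple periodic behavior.

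The components of our circuit are classical: speed-independent design~\cite{MB}, the mutual exclusion element~\cite{Seitz} and the dining philosophers~\cite{Dijkstra}. That a continuous arbiter cannot decide in bounded time is Buridan's principle~\cite{Marino,Lamport}. Arguments by indecision also underlie~\cite{FLP} and its application to non-convergence in games~\cite{JLSW}. Our three-way subdivision resembles the Wada property~\cite{KY}. Theorem~\ref{thm:price} uses Shmyrev's potential~\cite{Shmyrev,BDX} in the quasi-linear form of~\cite{CLP}. It is in the spirit of convergence results for potential games~\cite{Sandholm} and for asynchronous PR~\cite{KLN}.

\paragraph{Paper Outline.}
Section~\ref{sec:model} defines the economies and the learning rules, and Section~\ref{sec:results} states the two theorems. Sections~\ref{sec:price} and~\ref{sec:greed} explain their proofs. The appendices supply all remaining details.

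\section{Models and Definitions}\label{sec:model}

\paragraph{Multi-good Tullock Contest (TC).}
There are finitely many firms and a finite set $M$ of goods. Firm $i$ has capital $K_i>0$ and valuations $v_{ij}\ge0$, and it invests only in goods that it values. It invests $b_{ij}\ge0$ in good $j$ and keeps $b_{i0}=K_i-\sum_{j\in M}b_{ij}\ge0$ as cash. Its \emph{options} are $O_i=\{0\}\cup\{j:v_{ij}>0\}$, and we write $b_i(S)=\sum_{j\in S}b_{ij}$. The price of good $j$ is $p_j=\sum_i b_{ij}$, and the profit of firm $i$ is $\sum_{j\in M}(v_{ij}b_{ij}/p_j-b_{ij})$.

The \emph{price signal} and the \emph{greedy signal} assign to good $j$ the returns
\[
r^{\mathrm P}_{ij}=\frac{v_{ij}}{p_j}
\qquad\text{and}\qquad
r^{\mathrm G}_{ij}=\frac{v_{ij}}{p_j}\Bigl(1-\frac{b_{ij}}{p_j}\Bigr).
\]
Both assign the return $1$ to cash. The greedy signal is the marginal revenue. A profile $\bb$ is a \emph{market equilibrium spending} if every firm uses only options that maximize $r^{\mathrm P}$. Its prices are then a \emph{market equilibrium}.

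\paragraph{Learning Rules.}
Fix a signal $r$. The \emph{lead} of a nonempty proper subset $S\subset O_i$ is $\min_{j\in S}r_{ij}-\max_{j\in O_i\setminus S}r_{ij}$.

\begin{definition}[Monotone path]
Let $\eta\ge0$. A locally Lipschitz path $\bb(t)$, $t\ge0$, with positive prices is \emph{monotone with tolerance $\eta$} if the following hold for all $i$ and $S$.
\begin{enumerate}[label=(M\arabic*),nosep]
\item $b_i(S)$ is non-decreasing on every time interval on which the lead of $S$ exceeds $\eta$.
\item If the limit inferior of the lead of $S$ exceeds $\eta$, then $b_i(S)\to K_i$.
\end{enumerate}
The path is \emph{$\eta$-greedy} if $r=r^{\mathrm G}$. It is \emph{price-following} if $r=r^{\mathrm P}$ and $\eta=0$.
\end{definition}

We identify a discrete-time trajectory with its linear interpolation. Let $X$ be the set of profiles in which no firm keeps cash, and let $X^\circ$ be its relative interior. In the economy that we construct, every valued good has marginal revenue at least $3$ throughout $X$. Hence no $\eta$-greedy path with $\eta<1$ leaves $X$.

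\begin{definition}[Greedy rule]
An \emph{$\eta$-greedy rule} is a continuous map $\Phi:[0,\infty)\times X^\circ\to X$ such that $\Phi(\cdot,\bb)$ is an $\eta$-greedy path starting at $\bb$, for every $\bb$. The rule is \emph{autonomous} if it has these properties on all of $X$ and satisfies $\Phi(t+1,\bb)=\Phi(t,f(\bb))$, where $f=\Phi(1,\cdot)$.
\end{definition}

\paragraph{Chaos.}
For autonomous rules we use the standard notions.

\begin{definition}[Entropy and Li-Yorke chaos]
Let $f:X\to X$ be continuous. A set is \emph{$(T,\rho)$-separated} if the orbits of any two of its points are more than $\rho$ apart at some integer time in $[0,T)$. The map has \emph{positive topological entropy} if, for some $\rho>0$, the largest size $N_T$ of such a set satisfies $\limsup_T\frac1T\ln N_T>0$. It is \emph{Li-Yorke chaotic} if there is an uncountable set in which all $\bb\ne\bb'$ satisfy
\[
\liminf_{t\to\infty}\|f^t(\bb)-f^t(\bb')\|=0<\limsup_{t\to\infty}\|f^t(\bb)-f^t(\bb')\|.
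\]
\end{definition}

As is usual beyond interval maps, we do not ask for periodic points of all periods. We will use the theorem of Blanchard, Glasner, Kolyada and Maass~\cite{BGKM}: a continuous self-map of a compact metric space with positive topological entropy is Li-Yorke chaotic.

A rule with vanishing step sizes slows down over time, so for general rules we measure chaos by the \emph{order} of events. A \emph{scoreboard} consists of three investments $z_1,z_2,z_3$, indexed modulo $3$, and two levels $\mathrm{lo}<\mathrm{hi}$. Along a path, put $t^i_0=0$. Let $t^i_k$ be the first time $t\ge t^i_{k-1}$ at which $z_i\le\mathrm{lo}$ if $k$ is odd, or $z_i\ge\mathrm{hi}$ if $k$ is even. We call $t^i_k$ the $k$-th \emph{swing} of $i$, and set it to $\infty$ if there is no such time.

For $m\ge0$, the $m$-th \emph{race} between $i$ and $i+1$ compares $t^i_{2m+1}$ with $t^{i+1}_{2m+2}$. The contestant with the strictly earlier time wins, and the race is \emph{decided} at that time. The race is \emph{void} if both times are infinite.

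\begin{definition}[Record]
Consider a tournament in which the winner stays on. In round $1$ the champion is $1$ and the challenger is $2$. In round $m\ge1$, the champion and the challenger run their $m$-th race. The winner is the next champion, and the contestant who sat out is the next challenger. If every round has a winner, the \emph{record} of the path is the sequence $\omega\in\{0,1\}^{\mathbb N}$ in which $\omega_m=1$ exactly when the challenger wins round $m$.
\end{definition}

The record is defined without reference to the rule, and it is unchanged by a reparametrization of time.

\section{Our Main Results}\label{sec:results}

\paragraph{Following the Price.}
With the price signal, monotonicity suffices for convergence.

\begin{theorem}\label{thm:price}
In every TC and along every price-following path, the prices converge to a market equilibrium, and every limit point of the path is a market equilibrium spending.
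\end{theorem}

\paragraph{Greed.}
With the greedy signal, monotonicity can suffice for chaos.

\begin{theorem}[Main theorem]\label{thm:main}
There are a TC with $108$ firms and $24$ goods, a tolerance $\eta_0>0$, a scoreboard and a nonempty open set $\Omega\subset X^\circ$ such that every $\eta_0$-greedy rule has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item No trajectory that starts in $\Omega$ converges.
\item Every binary sequence with infinitely many ones is the record of some trajectory.
\item If the rule is autonomous, then its time-one map has positive topological entropy and is Li-Yorke chaotic.
\end{enumerate}
Every firm values at most two goods. The conclusions persist under small perturbations of the capitals and of the positive valuations.
\end{theorem}

\begin{remark}[Which algorithms are covered]
On $X$, a firm with two goods has a single coordinate $x$, its investment in the first good. Let $\Delta$ be the first marginal revenue minus the second. It is Lipschitz on $X$. Projected GA adds a positive multiple of $\Delta$ to $x$ and truncates. Multiplicative weights adds such a multiple to the log-odds. Damped best response moves in the direction of $\Delta$, by concavity of the profit. Optimistic GA and extragradient replace $\Delta$ by $\Delta+O(\text{step size})$.

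When the steps are small enough, $\Delta$ changes by less than $\eta_0/2$ during a step, so all these algorithms satisfy (M1). They satisfy (M2) if each firm's step sizes have an infinite sum. Parts (i) and (ii) then apply, even if firms use different algorithms or skip rounds. Part (iii) applies, for example, to projected GA, extragradient and damped best response with any small constant step sizes. It also applies to gradient flow and continuous best response with any positive speeds. It is not claimed for multiplicative weights, which violates (M2) on the boundary of $X$.
\end{remark}

\begin{remark}[Scope]
As in~\cite{CLP}, the chaos is topological, and we make no claim about the measure of the chaotic set. The economy contains dominant firms. Both $\eta_0$ and the relative size of the price fluctuations are very small constants, which we have not tried to optimize.
\end{remark}

\section{Price-Following Dynamics}\label{sec:price}

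The proof of Theorem~\ref{thm:price} uses the Shmyrev-type function
\[
F(\bb)=\sum_{j\in M}(p_j\ln p_j-p_j)-\sum_{i,j:\,v_{ij}>0}b_{ij}\ln v_{ij}.
\]
Its partial derivatives are $-\ln r^{\mathrm P}_{ij}$, so it decreases whenever money moves to an option with a higher price signal. Since firms may be arbitrarily slow, the usual invariance principle does not apply. Instead we consider a limit point of the prices at which as few returns as possible are tied. Near this point, only a vanishing amount of money moves between options that are not tied. Together with the ties, this pins down the prices. The details are in Appendix~\ref{app:price}.

\section{Greedy Dynamics}\label{sec:greed}

The proof of Theorem~\ref{thm:main} has three steps. We realize a circuit inside a TC, prove two properties of the circuit that hold at all speeds, and deduce chaos from these properties.

\paragraph{The Circuit.}
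Fix $\delta=10^{-3}$, $\eps=10^{-7}$ and a gain $g\ge100$, to be chosen later. Each variable $x$ has a range and an affine \emph{drive} $L(x)$, whose sign tells it which way to move. The circuit consists of three identical \emph{processes}, indexed modulo $3$. We identify the signs $\pm$ with $\pm1$. Each process has the following $20$ variables.

\begin{itemize}[leftmargin=*]
\item There are three \emph{latches} $(a_\ell,c_\ell)$, $\ell=0,1,2$, with
\[
L(a_\ell)=c_\ell-a_\ell+\delta(c_\ell+J_\ell),\qquad L(c_\ell)=a_\ell-c_\ell .
\]
Their ranges are given by $(-1)^\ell a_\ell\ge-1$ and $(-1)^\ell c_\ell\le1$. The inputs $J_\ell$ are defined below.

\item There are two \emph{ports} $\sigma\in\{+,-\}$, with variables $h_\sigma\ge0$. Port $+$ of process $i$ and port $-$ of process $i+1$ are \emph{rivals}. Writing $h'_\sigma$ for the variable of the rival port, we set
\[
L(h_\sigma)=1.9+\qh_\sigma+\ql_\sigma-h_\sigma-g\,h'_\sigma .
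\]

\item There are twelve \emph{sensors} with range $[-1,1]$. With the \emph{requests} $R_+=a_1$ and $R_-=-a_2$, their drives are
\begin{align*}
L(w^+_\ell)&=a_{\ell-1}-0.95, & L(w^-_\ell)&=a_{\ell-1}+0.95 &&(\ell=1,2),\\
L(\qh_\sigma)&=R_\sigma-0.95, & L(\ql_\sigma)&=R_\sigma+0.95 &&(\sigma=\pm),\\
L(\yh_\sigma)&=h_\sigma-h'_\sigma-3.8, & L(\yl_\sigma)&=h_\sigma-h'_\sigma-0.5 &&(\sigma=\pm).
\end{align*}
\end{itemize}
The inputs of the latches are
\[
J_0=0.275\,(\yh_-+\yl_--\yh_+-\yl_+),\qquad J_\ell=0.55\,(w^+_\ell+w^-_\ell)\quad(\ell=1,2).
\]

A latch stores a sign, and two rival ports form a lock. When latch $0$ stores $\sigma$, latches $1$ and $2$ copy it. The process then requests the lock at port $\sigma$ and releases the lock at port $-\sigma$. Once the sensors confirm both events, latch $0$ flips and the cycle repeats.

A continuous path $\bx(t)$ within the ranges is \emph{admissible} if each variable is non-decreasing on every interval on which its drive exceeds $\eps$, and non-increasing on every interval on which its drive is below $-\eps$. Call an interval a \emph{$\rho$-stall} of a variable if, throughout it, the drive exceeds $\eps$ and the variable is at least $\rho$ below the upper end of its range, or the drive is below $-\eps$ and the variable is at least $\rho$ above the lower end. The ends may be infinite. A variable is \emph{live} if it has no unbounded $\rho$-stall for any $\rho>0$, and a path is live if all its variables are. A family of paths is \emph{uniformly live} if, for each $\rho>0$, the lengths of all its $\rho$-stalls have a common bound.

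Let $\bx^0$ be the state in which every process has
\[
a_0=c_0=0.92,\qquad a_1=c_1=a_2=c_2=-0.92,\qquad h_-=2,\qquad h_+=\frac1{200g},
\]
with the four sensors of port $-$ equal to $0.8$ and all other sensors equal to $-0.5$. Let $\Omega$ be a sufficiently small open neighborhood of $\bx^0$. The scoreboard consists of the three variables $a_0$, with levels $-0.9$ and $0.9$.

\paragraph{From the Circuit to an Economy.}
A dominant firm reacts strongly to a small change in its competitors' investment, while a small firm reacts only to the price. This asymmetry supplies the amplification that the circuit needs. Let $B$ be the set of circuit states with all coordinates in $[-5,5]$.

\begin{lemma}[Realization]\label{lem:real}
For some $g\ge100$ there are a TC with $108$ firms and $24$ goods and a number $\eta_0\in(0,1)$ with the following properties. Sixty firms value two goods, and the others value one. All marginal revenues of valued goods are at least $3$ on $X$. Each circuit variable is an affine coordinate for the strategy of one two-good firm. In these coordinates $B\subset X$, and each finite end of a range is an end of the strategy interval. If $|L(x)|\ge\eps$ at a state in $B$, then the good that gains money when $x$ moves in the direction of $L(x)$ has lead at least $2\eta_0$. These properties persist under small perturbations of the capitals and positive valuations.
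\end{lemma}

\paragraph{Two Properties That Hold at All Speeds.}
A process can swing only while it holds the corresponding lock. Two processes may block each other forever, but three cannot.

\begin{proposition}[No deadlock]\label{prop:live}
On a live admissible path from $\Omega$, the total number of swings is infinite. For a uniformly live family of such paths, there is a $\tau$ such that every time interval of length $\tau$ contains a swing.
\end{proposition}

\begin{proposition}[Races are robust]\label{prop:race}
Let $\bx$ and $\tilde\bx$ be admissible paths from $\Omega$, and fix a race.
\begin{enumerate}[label=(\alph*),nosep]
\item On each path, the race has a winner or is void.
\item If it is decided by time $T$ on both paths, with different winners, then $\|\bx(t)-\tilde\bx(t)\|_\infty>0.01$ for some $t\le T$.
\item If $\bx$ is live and $i$ wins on $\bx$, then there is a $T$ such that $i$ also wins on every $\tilde\bx$ that stays within $0.01$ of $\bx$ on $[0,T]$.
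\end{enumerate}
\end{proposition}

\paragraph{From Indecision to Chaos.}
The next proposition is the core of the argument.

\begin{proposition}\label{prop:wada}
Let $Y$ be a path-connected space, and let $(\bx_s)_{s\in Y}$ be live admissible paths from $\Omega$, with $\bx_s(t)$ jointly continuous. Suppose that for each process $i$ there is a parameter at which $i$ loses neither of its two $0$-th races. Then every $\omega\in\{0,1\}^{\mathbb N}$ with infinitely many ones is the record of some $\bx_s$.
\end{proposition}

\begin{proof}
Call $s$ an \emph{$(i,m)$-point} if the $m$-th race between the two processes other than $i$ is void on $\bx_s$. Those two then swing at most $2m+1$ times each. By Proposition~\ref{prop:live}, process $i$ swings infinitely often. It therefore wins all its races with index greater than $m$.

For any race between $i$ and $j$, let $W_i$ and $W_j$ be the sets of parameters at which each of them wins. They are disjoint, and they are open by Proposition~\ref{prop:race}(c). For a $0$-th race, the hypothesis says that neither set is all of $Y$. Since $Y$ is connected, the race is void somewhere. Thus there are a $(1,0)$-point and a $(2,0)$-point. Join them by a path in $Y$, and let $A_0=[0,1]$ be its parameter interval.

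The sequence $\omega$ prescribes the contestants and the winner of every round. We construct nested closed intervals $A_m$ with two properties.
\begin{enumerate}[label=(\arabic*),nosep]
\item At all interior points of $A_m$, the first $m$ rounds have the prescribed winners.
\item If $i,j$ are the prescribed contestants of round $m+1$, then one end of $A_m$ is an $(i,m')$-point and the other is a $(j,m'')$-point, with $m',m''\le m$.
\end{enumerate}
Both hold for $A_0$. Given $A_{m-1}$, suppose that $i$ is to beat $j$ in round $m$, and let $k$ be the third process. For this race, the $i$-end lies in $W_i$ and the $j$-end lies in $W_j$. Starting from the $i$-end, let $s$ be the first point outside $W_i$. It lies in the closure of $W_i$, so it is not in $W_j$. Hence $s$ is a $(k,m)$-point in the interior of $A_{m-1}$. The interval $A_m$ from the $i$-end to $s$ has both properties.

In each round the winner keeps its end, and the other end moves strictly inward. Since $\omega$ has infinitely many ones, no process wins all rounds from some point on. So both ends move infinitely often. Any point of $\bigcap_mA_m$ is then interior to every $A_m$, and its record is $\omega$.
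\end{proof}

Appendix~\ref{app:greed} proves Lemma~\ref{lem:real} and Propositions~\ref{prop:live} and~\ref{prop:race}. It then builds the required family from an arbitrary greedy rule. For autonomous rules, it shows that exponentially many records are distinguished in linear time, which gives positive entropy.

\section{Conclusions}

The thesis of~\cite{CLP} holds at the level of behavior. Monotone adjustment to the price signal converges in every economy. Monotone adjustment to marginal revenue is chaotic in one fixed economy, and no choice of regularizer, small step sizes or relative speeds prevents this. A deterministic, continuous protocol that stabilizes this economy must sometimes make a firm act against its marginal revenues, or ignore them indefinitely. We do not know how few firms, or how little market power, can produce the same effect.

\appendix

\section{Missing Proofs in Section~\ref{sec:price}}\label{app:price}

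We prove Theorem~\ref{thm:price}. Throughout, $r=r^{\mathrm P}$ and $p(S)=\sum_{j\in S}p_j$.

\paragraph{Step 1: prices stay away from zero.}
Let $v_{\min}$ and $v_{\max}$ be the extreme positive valuations. Fix $C>1+v_{\max}/v_{\min}$ and put
\[
\psi=\min_{\emptyset\ne S\subseteq M}p(S)/C^{|S|}.
\]
Suppose that $\psi<v_{\min}/C^{|M|}$ at some time, and let $S$ attain the minimum. Then $p(S)<v_{\min}$, and $p_k\ge(C-1)p(S)$ for every good $k\notin S$. So for each firm, $S\cap O_i$ is empty or has positive lead. By (M1), $p(S)$ is non-decreasing near that time. This holds for every minimizer, and hence for $\psi$. Thus $\psi$ is bounded below by a positive constant, and all returns lie in a compact subset of $(0,\infty)$.

\paragraph{Step 2: little money moves across a gap.}
For almost every $t$,
\[
-\frac{d}{dt}F(\bb)=\sum_i\sum_{j\in O_i}\dot b_{ij}\ln r_{ij}
=\sum_i\ \sum_{S\text{ with positive lead}}\dot b_i(S)\,\ln\frac{\min_{j\in S}r_{ij}}{\max_{j\in O_i\setminus S}r_{ij}} .
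\]
The second equality is summation by parts, using $\dot b_i(O_i)=0$. Every term on the right is nonnegative by (M1), and $F$ is bounded. Hence, for each $\rho>0$, the integral of $|\dot b_i(S)|$ over the times at which $S$ has lead at least $\rho$ is finite.

\paragraph{Step 3: prices converge.}
A \emph{tie} at a price vector is a triple $(i,j,k)$ with $j\ne k$ in $O_i$ and $r_{ij}=r_{ik}$. Among the limit points of $\bp(t)$, choose $\bp^*$ with the fewest ties. Let $V$ be a small closed ball around $\bp^*$ on which all strict inequalities between a firm's returns at $\bp^*$ hold with a common positive margin.

Suppose that $\bp(t)$ does not converge to $\bp^*$. After shrinking $V$, we find intervals $[s_n,t_n]$ with $s_n\to\infty$ during which $\bp(t)\in V$, such that $\bp(s_n)\to\bp^*$ and $\bp(t_n)\to\bp^{**}\in\partial V$. Every tie at $\bp^{**}$ is a tie at $\bp^*$. By minimality, the two points have the same ties.

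Divide each $O_i$ into classes of options tied at $\bp^*$. Each class is a difference of two nested sets, each of which is empty, is all of $O_i$, or has a lead bounded away from zero on $V$. By Step 2, the money that firm $i$ holds in a class changes by $o(1)$ over $[s_n,t_n]$.

Now form the graph on $M\cup\{0\}$ whose edges are the ties. In the component of $0$, the ties determine all prices. In any other component $Q$, they determine the price ratios. Moreover, $p(Q)$ is a sum of holdings in classes, so $p^*(Q)=p^{**}(Q)$. It follows that $\bp^*=\bp^{**}$, a contradiction.

\paragraph{Step 4: the limit is an equilibrium.}
Let $S_i$ be the set of best options of firm $i$ at $\bp^*$. Either $S_i=O_i$, or the lead of $S_i$ has a positive limit. In both cases $b_i(S_i)\to K_i$, using (M2) in the second. So every limit point of $\bb(t)$ is a market equilibrium spending with prices $\bp^*$. \qed

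\section{Missing Proofs in Section~\ref{sec:greed}}\label{app:greed}

\subsection{Proof of Lemma~\ref{lem:real}}

\paragraph{Goods.}
Each latch $\ell$ has two goods, $\mathsf I_\ell$ and $\mathsf O_\ell$. Each port $\sigma$ has one good $\mathsf H_\sigma$, and $\mathsf H'_\sigma$ denotes the good of its rival. This gives $24$ goods. Every good $j$ has a \emph{size} $P_j$ and a \emph{sensitivity} $\kappa_j$:
\[
(P_j,\kappa_j)=\bigl(g^3,\,2(1+\delta)g^5\bigr)\text{ for }\mathsf I_\ell,\qquad
\bigl(1,\,2g^{-2}\bigr)\text{ for }\mathsf O_\ell,\qquad
\bigl(g,\,4g+1\bigr)\text{ for }\mathsf H_\sigma .
\]

\paragraph{Firms.}
For each good $j$, two \emph{captive} firms value only $j$ and have capital $P_j/(2\kappa_j+4)$ each. For each circuit variable there is one firm that values a \emph{home} good and an \emph{away} good. It invests $\theta\beta$ in the away good and the rest at home. Here $\theta>0$ is a small constant, and $\beta$ is given in the table, where $\alpha=\delta g^{-2}/(1+\delta)$.
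\begin{center}
\begin{tabular}{llll}
\toprule
Variable & Home & Away & $\beta$\\
\midrule
$a_\ell$ & $\mathsf I_\ell$ & $\mathsf O_\ell$ & $1+(-1)^\ell a_\ell$\\
$c_\ell$ & $\mathsf O_\ell$ & $\mathsf I_\ell$ & $g^{-2}\bigl(1-(-1)^\ell c_\ell\bigr)$\\
$h_\sigma$ & $\mathsf H_\sigma$ & $\mathsf H'_\sigma$ & $h_\sigma$\\
\midrule
$w\in\{w^+_\ell,w^-_\ell\}$ & $\mathsf O_{\ell-1}$ & $\mathsf I_\ell$ & $0.55\,\alpha\bigl(1-(-1)^\ell w\bigr)$\\
$q\in\{\qh_+,\ql_+\}$ & $\mathsf O_1$ & $\mathsf H_+$ & $4(1-q)/(4g+1)$\\
$q\in\{\qh_-,\ql_-\}$ & $\mathsf O_2$ & $\mathsf H_-$ & $4(1-q)/(4g+1)$\\
$y\in\{\yh_+,\yl_+\}$ & $\mathsf H'_+$ & $\mathsf I_0$ & $0.275\,\alpha(1+y)$\\
$y\in\{\yh_-,\yl_-\}$ & $\mathsf H_-$ & $\mathsf I_0$ & $0.275\,\alpha(1-y)$\\
\bottomrule
\end{tabular}
\end{center}
A firm in the first three rows is the \emph{leader} of its home good $j$ and has capital $P_j(\kappa_j+1)/(\kappa_j+2)$. The capital of a sensor is the maximum of $\theta\beta$ over its range. There are $48$ captive firms, $24$ leaders and $36$ sensors. The finite ends of the ranges are ends of the strategy intervals, and $B\subset X$ when $\theta$ is small.

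\paragraph{Linearization.}
Suppose that a firm invests $b$ in a good and the other firms invest $o>0$. Then $\ln r^{\mathrm G}=\ln v+\ln o-2\ln(b+o)$. Writing $P=b+o$, its differential is
\[
\frac1P\Bigl[\Bigl(\frac Po-2\Bigr)do-2\,db\Bigr].
\]
At $\theta=0$, the total investment in good $j$ is $P_j$. The coefficient $P/o-2$ then equals $\kappa_j$ for the leader of $j$, and $-1$ for every other two-good firm.

Fix a two-good firm with away good $A$ and home good $H$. Let $o_j$ be the sum of $\beta$ over the \emph{other} firms with away good $j$, minus the sum of $\beta$ over the other firms with home good $j$. For fixed $g$, uniformly on $B$,
\begin{equation}\label{eq:lin}
G:=\ln\frac{r^{\mathrm G}_A}{r^{\mathrm G}_H}=C+\theta\Lambda+O(\theta^2),
\qquad
\Lambda=-\frac{o_A+2\beta}{P_A}-\frac{\kappa\,o_H+2\beta}{P_H}.
\end{equation}
Here $\kappa=\kappa_H$ for a leader and $\kappa=-1$ for a sensor. The term $C$ does not depend on the state. We can give it any value by choosing the ratio of the firm's two valuations.

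We now compute $\Lambda$ for each firm. Write $\approx$ for equality up to an additive constant and an error $O(1/g)$, uniformly on $B$. Note that $\beta$ is $O(1)$ for the variables $a,h$, is $O(1/g)$ for $q$, and is $O(g^{-2})$ for $c,w,y$.

\begin{itemize}[leftmargin=*]
\item For $a_\ell$, we have $o_A=O(1/g)$ and $o_H=\text{const}-(-1)^\ell g^{-2}\bigl(c_\ell+\frac{\delta}{1+\delta}J_\ell\bigr)$. Hence
\[
\Lambda/2\approx(-1)^\ell\bigl[(1+\delta)c_\ell+\delta J_\ell-a_\ell\bigr]=(-1)^\ell L(a_\ell).
\]
\item For $c_\ell$, the away term is $O(g^{-3})$ and $o_H\approx(-1)^\ell a_\ell$. Hence $g^2\Lambda/2\approx-(-1)^\ell L(c_\ell)$.
\item For $h_\sigma$, we have $o_A\approx-h'_\sigma$ and $o_H=h'_\sigma+4(2-\qh_\sigma-\ql_\sigma)/(4g+1)+O(g^{-2})$. Hence
\[
g\Lambda/4\approx\qh_\sigma+\ql_\sigma-h_\sigma-gh'_\sigma\approx L(h_\sigma).
\]
\item For a sensor, $P_H/P_A\le1/g$ and $\beta=O(1/g)$, so $P_H\Lambda\approx o_H$. In the five sensor rows of the table, $o_H$ is, in the sense of $\approx$,
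\[
-(-1)^\ell a_{\ell-1},\qquad -R_+,\qquad -R_-,\qquad h_+-h'_+,\qquad -(h_--h'_-).
\]
\end{itemize}
So in every case $\mu\Lambda\approx\varsigma L(x)$, where $\mu>0$ and $\varsigma$ is the sign of $d\beta/dx$.

\paragraph{Choice of constants.}
First choose $g$ so that all the $O(1/g)$ errors are at most $\eps/8$. Next choose $\theta$ small, and choose each $C$ to match the constant term of the drive. By \eqref{eq:lin}, we obtain
\[
\bigl|\mu G/\theta-\varsigma L(x)\bigr|\le\eps/4\qquad\text{on }B.
\]
In every good that it values, each firm faces at least one captive competitor. Its marginal revenues are therefore bounded away from zero on $X$. Multiplying all valuations by a large constant makes them at least $4$ and leaves $G$ unchanged.

After a small perturbation of the economy, these two bounds still hold with $\eps/2$ and $3$. For this purpose a sensor's coordinate is defined by the fraction of its capital invested away, and a leader's by the amount. If $|L(x)|\ge\eps$, then $G$ has the sign of $\varsigma L(x)$ and $|G|\ge\theta\eps/(2\mu)$. The better good then has lead at least $3|G|$. Choosing $\eta_0$ small enough completes the proof. \qed

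\medskip
The scoreboard variable $a_0$ corresponds to the investment $\theta(1+a_0)$. In terms of investments, the two levels are $0.1\theta$ and $1.9\theta$.

\subsection{Safety of the Circuit}

All paths in this subsection and the next two are admissible and start in $\Omega$. We use two elementary principles.

\emph{Barrier principle.} Suppose that finitely many one-sided bounds on individual variables hold at the start of an interval. Suppose also that, whenever they all hold during the interval, each variable that is at its bound has an inward drive larger than $\eps$. Then the bounds hold throughout. Indeed, by continuity and admissibility, they extend a little beyond any time up to which they hold.

\emph{Progress principle.} Suppose that $x$ is live, that $\lambda$ is below the upper end of its range, and that during an interval $L(x)>\eps$ whenever $x\le\lambda$. Then \emph{soon} $x\ge\lambda$. This means that the inequality holds after a finite delay, unless the interval ends first, and remains true for the rest of the interval. In a uniformly live family the delay is bounded. The symmetric statement holds for downward motion.

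\begin{lemma}\label{lem:bound}
At all times, $|a_\ell-c_\ell|\le3\delta$, $|a_\ell|,|c_\ell|\le1+3\delta$ and $h_\sigma\le4$. This also holds for paths defined on a finite time interval.
\end{lemma}

\begin{proof}
While $|a-c|\le3\delta$, the ranges give $|a|,|c|\le1+3\delta$. Since $|J|\le1.1$, we then have $|c+J|\le2.2$. If $a-c=3\delta$, then $L(a)\le-0.8\delta$ and $L(c)=3\delta$, so $a-c$ is locally non-increasing. The case $a-c=-3\delta$ is symmetric. Finally, $L(h_\sigma)\le3.9-h_\sigma$.
\end{proof}

A latch is \emph{$\sigma$-set at level $\lambda$} if $\sigma a\ge\lambda$ and $\sigma c\ge\lambda-2\eps$. If no level is mentioned, it is $0.89$. By Lemma~\ref{lem:bound}, a latch with $\sigma a\ge0.9$ is $\sigma$-set, and every latch is $\sigma$-set at level $-1.01$.

\begin{lemma}\label{lem:latch}
Let $-1.01\le\lambda\le0.99$. A latch that is $\sigma$-set at level $\lambda$ remains so while $\sigma J\ge0.03-\lambda$. If its two variables are live, then under the same condition it is soon $\sigma$-set at level $0.99$.
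\end{lemma}

\begin{proof}
Take $\sigma=+$; the other case is symmetric. If $c\ge\lambda-2\eps$ and $a\le\lambda+10^{-5}$, then
\[
L(a)\ge-2\eps-10^{-5}+\delta(0.03-2\eps)>\eps .
\]
If $a\ge\lambda'$ and $c\le\lambda'-2\eps$, then $L(c)\ge2\eps$. With $\lambda'=\lambda$, the barrier principle gives the first claim. With $\lambda'=\lambda+10^{-5}$, the progress principle, applied first to $a$ and then to $c$, raises the level to $\lambda'$. A bounded number of repetitions reaches $0.99$.
\end{proof}

Each $\sigma J_\ell$ is $1.1$ times the average of two or four \emph{terms} in $[-1,1]$. If at least one term is nonnegative, then $\sigma J_\ell\ge-0.825$. Lemma~\ref{lem:latch} then applies at every level $\lambda\ge0.89$.

We name three further conditions.
\begin{itemize}[nosep]
\item Latch $\ell\in\{1,2\}$ is \emph{$\sigma$-guarded} if it is $\sigma$-set and $\sigma w_\ell^{-\sigma}\ge0$.
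\item A port is \emph{released} if $\qh\le0$ and $h\le3$.
\item A port is \emph{holding} if $\ql\ge0.7$, $h\ge1$ and $gh'\le0.25$.
\end{itemize}
By definition, \emph{two rival ports are never holding at the same time}.

\begin{lemma}\label{lem:persist}
\begin{enumerate}[label=(\alph*),nosep]
\item A $\sigma$-guarded latch $\ell$ stays so while $\sigma a_{\ell-1}\ge-0.94$.
\item A released port stays so while $R\le0.94$, and meanwhile $\yh$ is non-increasing.
\item A holding port stays so while $R\ge-0.94$, and meanwhile $\yl$ is non-decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $\sigma L(w_\ell^{-\sigma})\ge0.01$, so this term stays nonnegative and Lemma~\ref{lem:latch} applies. Parts (b) and (c) follow from the barrier principle. In (b), we have $L(\qh)\le-0.01$, $L(h)\le2.9-h$ and $L(\yh)\le-0.8$. In (c), we have $L(\ql)\ge0.01$, $L(h)\ge1.35-h$, $L(h')\le3.9-g$ and $L(\yl)\ge0.49$.
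\end{proof}

Fix a process. Its $k$-th \emph{phase} is the interval $[t_{k-1},t_k]$ between consecutive swings, which is unbounded if $t_k=\infty$. The \emph{sign} of this phase is $\sigma=(-1)^{k-1}$. Throughout the phase, $\sigma a_0\ge-0.9$. The process is \emph{$\sigma$-ready} if
\begin{itemize}[nosep]
\item $\sigma a_0\ge0.9$, and latches $1$ and $2$ are $(-\sigma)$-guarded;
\item port $\sigma$ is released and $\yh_\sigma\le0$;
\item port $-\sigma$ is holding and $\yl_{-\sigma}\ge0$.
\end{itemize}
At $\bx^0$, every process satisfies these inequalities strictly for $\sigma=+$, as well as those of Lemma~\ref{lem:bound}. We take $\Omega$ small enough that they hold on $\Omega$.

Let $u$ be the infimum of the times in the phase at which all four terms of $\sigma J_0$ are negative, that is,
\[
\yh_\sigma,\ \yl_\sigma>0\qquad\text{and}\qquad\yh_{-\sigma},\ \yl_{-\sigma}<0 .
\]
Put $u=\infty$ if there is no such time.

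\begin{lemma}[One phase]\label{lem:phase}
Every phase of sign $\sigma$ starts with the process $\sigma$-ready, and the following hold within it.
\begin{enumerate}[label=(\alph*),nosep]
\item Up to time $u$, we have $\sigma J_0\ge-0.825$ and latch $0$ is $\sigma$-set. In particular, $u<t_k$ if $t_k<\infty$.
\item For $\ell=1,2$, if $\sigma a_\ell$ reaches $0.9$, then $\sigma a_{\ell-1}$ has reached $0.94$ earlier, and latch $\ell$ is $\sigma$-guarded for the rest of the phase.
\item Once $h_\sigma$ reaches $3.7$, port $\sigma$ is holding for the rest of the phase.
\item If $u<\infty$, then by time $u$ each of $\sigma a_0,\sigma a_1,\sigma a_2$ has reached $0.94$, and $h_\sigma$ has reached $3.7$.
\end{enumerate}
\end{lemma}

\begin{proof}
We assume readiness at the start of the phase. We prove (a)--(d), and then readiness at the start of the next phase. Part (a) follows from Lemma~\ref{lem:latch}.

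(b) Treat $\ell=1$ first and then $\ell=2$. Let $t$ be the first time with $\sigma a_\ell=0.9$. By Lemma~\ref{lem:persist}(a), $\sigma a_{\ell-1}$ first reaches $0.94$ at some $t'<t$, and latch $\ell$ is still $(-\sigma)$-set at $t'$. It is no longer $(-\sigma)$-set at $t$. By Lemma~\ref{lem:latch}, both $\sigma w^+_\ell$ and $\sigma w^-_\ell$ are positive at some time in $[t',t]$.

From $t'$ to the end of the phase, $\sigma a_{\ell-1}\ge-0.9$. For $\ell=1$ this holds by the definition of the phase, and for $\ell=2$ it follows from the case $\ell=1$. Hence $\sigma w_\ell^{-\sigma}$ is non-decreasing after $t'$ and is positive at $t$. So the latch is $\sigma$-guarded at $t$, and it stays so by Lemma~\ref{lem:persist}(a).

(c) The numbers $R_\sigma$ and $-R_{-\sigma}$ are $\sigma a_1$ and $\sigma a_2$ in some order. Let $t$ be the first time with $h_\sigma=3.7$. Port $\sigma$ is no longer released, so $R_\sigma$ has reached $0.94$. By (b), $R_\sigma\ge0.89$ from $t$ on. Since $h_\sigma$ reaches $3.7$ from below, $L(h_\sigma)\ge-\eps$ at $t$. This gives $\ql_\sigma-gh'_\sigma\ge0.8-\eps$. So the port is holding at $t$, and Lemma~\ref{lem:persist}(c) applies.

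(d) We first treat the other port in the same way. Up to the first time $t$ with $h_{-\sigma}=0.6$, the drive of its rival is at most $3.9-0.6g$, so $gh'_{-\sigma}\le0.25$. Suppose that such a time $t$ exists. The port is no longer holding at $t$, so $-R_{-\sigma}$ has reached $0.94$. By (b), $R_{-\sigma}\le-0.89$ from $t$ on. Also $L(h_{-\sigma})\le\eps$ at $t$, which gives
\[
\qh_{-\sigma}\le\eps-1.3-\ql_{-\sigma}+gh'_{-\sigma}\le\eps-0.05<0 .
\]
Thus port $-\sigma$ is released from $t$ to the end of the phase.

The sensor $\yh_\sigma$ starts nonpositive and is non-increasing until $h_\sigma$ reaches $3.7$. The sensor $\yl_{-\sigma}$ starts nonnegative and is non-decreasing until $h_{-\sigma}$ reaches $0.6$. If $u<\infty$, both events have therefore occurred by time $u$. As shown above, $\sigma a_1$ and $\sigma a_2$ have then reached $0.94$. By (b), so has $\sigma a_0$.

Finally, suppose that $t_k<\infty$. From $u$ to $t_k$, latches $1$ and $2$ are $\sigma$-guarded, port $\sigma$ is holding and port $-\sigma$ is released. At time $u$ we have $\yl_\sigma\ge0\ge\yh_{-\sigma}$, and these inequalities persist by Lemma~\ref{lem:persist}. So the process is $(-\sigma)$-ready at $t_k$.
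\end{proof}

We record two consequences for a phase of sign $\sigma$.
\begin{enumerate}[label=(S\arabic*),nosep]
\item If $\sigma a_0<0.89$ at some time of the phase, then port $\sigma$ is holding from that time to the end of the phase.
\item If the phase ends, or if the path is live, then $\sigma a_0$ reaches $0.94$ during the phase.
\end{enumerate}
The first follows from (a), (c) and (d). The second follows from (d) when $u<\infty$, and from (a) and Lemma~\ref{lem:latch} when $u=\infty$.

\subsection{Proof of Proposition~\ref{prop:live}}

\begin{lemma}\label{lem:progress}
Consider a phase of sign $\sigma$ of a process whose variables, except possibly $h_\sigma$, are live.
\begin{enumerate}[label=(\alph*),nosep]
\item Within the phase, soon $gh_{-\sigma}\le0.01$.
\item If $h_\sigma$ is also live, then the phase cannot contain an unbounded interval on which $gh'_\sigma\le0.01$. In a uniformly live family, such intervals have bounded length.
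\end{enumerate}
\end{lemma}

\begin{proof}
(a) Before time $u$, latch $0$ soon reaches level $0.99$ in direction $\sigma$. Then soon $\sigma w_1^\pm\ge0.99$, so $\sigma J_1>1.04$. Lemma~\ref{lem:latch} with $\lambda=-1.01$ brings latch $1$ to level $0.99$. The same argument then applies to latch $2$. Both latches are now $\sigma$-guarded, by Lemma~\ref{lem:phase}(b). If $u$ arrives before this is complete, they are $\sigma$-guarded by Lemma~\ref{lem:phase}(b),(d).

In either case, Lemma~\ref{lem:latch} shows that soon $\sigma a_1,\sigma a_2\ge0.99$ for the rest of the phase. Then soon $\qh_\sigma,\ql_\sigma\ge0.99$ and $\qh_{-\sigma},\ql_{-\sigma}\le-0.99$. Now $L(h_{-\sigma})\le-0.08$, so soon $gh_{-\sigma}\le0.01$.

(b) After the events in (a), on an interval with $gh'_\sigma\le0.01$ we have $L(h_\sigma)\ge3.87-h_\sigma$. So soon $h_\sigma\ge3.85$. Then soon $\yh_\sigma,\yl_\sigma\ge0.99$ and $\yh_{-\sigma},\yl_{-\sigma}\le-0.99$, which gives $-\sigma J_0>1.04$. By Lemma~\ref{lem:latch}, $-\sigma a_0$ soon reaches $0.9$, and this ends the phase. The progress principle was used a bounded number of times, with fixed constants.
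\end{proof}

Consider an interval without swings. On it, each process has a constant phase sign $\sigma$; call its port $\sigma$ \emph{wanted}. There are three wanted ports, so they cannot be split into pairs of rivals. Hence some wanted port has a rival that is not wanted. Apply Lemma~\ref{lem:progress}(a) to the process of the rival, and then Lemma~\ref{lem:progress}(b) to the process of the wanted port. The interval must be bounded, and in a uniformly live family its length has a common bound. \qed

\subsection{Proof of Proposition~\ref{prop:race}}

(a) The two swings compared in a race end a phase of sign $+$ of some process $i$ and a phase of sign $-$ of process $i+1$. By (S1), the corresponding ports are holding at these swings. The ports are rivals, so the two times cannot be equal and finite.

(b) Suppose that the paths stay within $0.01$ of each other on $[0,T]$. Write $\tilde t_k$ for the swings on $\tilde\bx$. We claim the following for every process.
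\begin{quote}
If $\mu=\min(t_k,\tilde t_k)\le T$, then on both paths the process is in phase $k$ at time $\mu$, and its port $(-1)^{k-1}$ is holding from $\mu$ to the end of that phase.
\end{quote}
Say $\mu=t_k$. By (S2), there are times $s_1<\dots<s_k<\mu$ with $(-1)^{l-1}a_0(s_l)\ge0.94$ on $\bx$. On $\tilde\bx$ these values are at least $0.93$, so $\tilde t_{l-1}\le s_l$ by induction on $l$. Hence $\tilde t_{k-1}\le\mu\le\tilde t_k$. At time $\mu$ we have $(-1)^{k-1}a_0\le-0.89$ on both paths, and (S1) gives the claim.

Now let the race compare swing $k$ of $i$ with swing $l$ of $j$. Suppose that $i$ wins on $\bx$ and $j$ wins on $\tilde\bx$. Then $\mu=\min(t^i_k,\tilde t^i_k)$ and $\nu=\min(t^j_l,\tilde t^j_l)$ are both at most $T$. On $\bx$, the two rival ports are holding on $[\mu,t^i_k]$ and on $[\nu,t^j_l]$, so these intervals are disjoint. Since $t^i_k<t^j_l$, we get $\mu<\nu$. The same argument on $\tilde\bx$ gives $\nu<\mu$, a contradiction.

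(c) Let $i$ win with its $k$-th swing. By (S2), $(-1)^ka_0$ reaches $0.94$ at some time $T$ in phase $k+1$. As in (b), any path within $0.01$ of $\bx$ on $[0,T]$ has $\tilde t^i_k\le T$. So the race is decided by time $T$ on both paths, and by (b) the winner is the same. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take the economy of Lemma~\ref{lem:real}, and use the circuit variables as coordinates on $X$. Let $\Phi$ be an $\eta_0$-greedy rule.

\paragraph{Step 1: greedy paths are admissible and live.}
Follow any admissible path from $\Omega$ for a finite time, possibly zero, and then continue along an $\eta_0$-greedy path. By Lemma~\ref{lem:real} and (M1), the combined path is admissible as long as it stays in $B$. By Lemma~\ref{lem:bound}, its coordinates then stay in $[-4,4]$, so it never leaves $B$.

During an unbounded $\rho$-stall, one good of the corresponding firm would keep a lead of at least $2\eta_0$. By (M2), the firm's whole capital would move to that good. The variable would then approach the relevant end of its range or, if that end is infinite, leave $[-4,4]$. Both are impossible, so the path is live. Proposition~\ref{prop:live} now proves part (i).

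\paragraph{Step 2: a family of starting points.}
For each process $i$, define an auxiliary path $\gamma_i$ from $\bx^0$. Freeze the variable $h_+$ in the two other processes, and let every other variable follow
\[
\dot x=L(x)\cdot\min\{1,\ \text{distance from $x$ to the ends of its range}\}.
\]
This path is admissible. It is bounded by Lemma~\ref{lem:bound}, and it stays in the interior of the ranges. Hence it exists for all time and lies in $X^\circ$. Its unfrozen variables are live, because during a stall they move monotonically at a speed bounded away from zero.

By Lemma~\ref{lem:phase}(a),(d), the two other processes never swing. Their frozen ports have $gh_+=0.005$, and by Lemma~\ref{lem:progress}(a) they eventually have $gh_-\le0.01$. By Lemma~\ref{lem:progress}(b), process $i$ completes its first two phases. Stop $\gamma_i$ at the first time in the second phase of $i$ at which its variable $h_-$ equals $3.7$. Rescale time so that $\gamma_i$ is defined on $[0,1]$.

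Let $Y$ consist of three copies of $[0,1]$, one for each $i$, glued at $0$. For $s$ in the $i$-th copy, put
\[
\bx_s(t)=\begin{cases}\gamma_i(st),&0\le t\le1,\\ \Phi(t-1,\gamma_i(s)),&t\ge1.\end{cases}
\]
This family is jointly continuous. By Step 1, its paths are admissible and live.

At the tip of the $i$-th copy, process $i$ has already won its $0$-th race against $i+1$ by time $1$. By Lemma~\ref{lem:phase}(c), its port $-$ is holding from time $1$ until $t^i_2$. By (S1), process $i-1$ cannot make its first swing during that interval. So $i$ loses neither of its $0$-th races. By Proposition~\ref{prop:wada}, every $\omega$ with infinitely many ones is the record of some $\bx_s$.

\paragraph{Step 3: removing the auxiliary segment.}
We check that $\Phi(\cdot,\gamma_i(s))$ has the same record as $\bx_s$. For a process that makes no swing in $[0,1]$, all swing times are simply shifted by $1$.

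The only other possibility is that process $i$ is in its second phase at time $1$. In that phase $u\ge1$, by Lemma~\ref{lem:phase}(d). If $-a_0$ has reached $0.94$ by time $1$, then latch $0$ stays $(-)$-set at level $0.93$ until $u$, so $-a_0(1)\ge0.9$. Otherwise, $-a_0$ reaches $0.94$ later in the phase, by (S2). In either case the first swing of the shortened path falls within this second phase, and all later swings agree up to the shift. The record uses only swings with index at least $3$. This proves part (ii).

\paragraph{Step 4: autonomous rules are uniformly live.}
Now let $\Phi$ be autonomous. Suppose that for some $\rho>0$ the family $(\bx_s)$ has arbitrarily long $\rho$-stalls. We may assume that they concern one variable and one direction. Restart each path at the first integer time $t\ge1$ inside its stall. This gives points $\bb_n\in X$ such that, along $\Phi([0,n],\bb_n)$, a fixed good of a fixed firm has lead at least $2\eta_0$, while the firm's investment in it stays a fixed distance below its capital. By compactness and continuity, a limit point of the $\bb_n$ has both properties for all time. This contradicts (M2).

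So the family is uniformly live. By Proposition~\ref{prop:live}, there is a $\tau$ such that every $\bx_s$ makes at least $t/\tau-1$ swings in total by time $t$.

\paragraph{Step 5: balanced records are decided in linear time.}
Consider records of the form
\[
\omega=(\xi_1,1,1,\ \xi_2,1,1,\ \dots),\qquad\xi_n\in\{0,1\}.
\]
The three rounds of a block have three different winners. Hence every process wins at least one of any five consecutive rounds.

On a path with such a record, let $n_1\ge n_2\ge n_3$ be the numbers of swings made by the three processes up to some time. If $n_2<2m+1$ and $2m+2\le n_1$, then the process with $n_1$ swings wins round $m$ whenever it takes part. Every process takes part in one of any two consecutive rounds, and a winner stays on. Six consecutive such values of $m\ge1$ would therefore give this process five wins in a row, which is impossible. Hence $n_1-n_2\le14$.

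Similarly, if $n_3<2m+1$ and $2m+2\le n_2$, then the process with $n_3$ swings cannot win round $m$. Hence $n_2-n_3\le14$. Together with Step 4, this shows that each process makes at least $(t/\tau-1)/3-28$ swings by time $t$. The first $3n$ rounds involve only swings with index at most $6n+2$. They are therefore decided by time
\[
T_n=\tau\,(18n+91).
\]

\paragraph{Step 6: counting.}
For each $(\xi_1,\dots,\xi_n)\in\{0,1\}^n$, choose a parameter whose record has the above form and begins with these blocks. For any two of the chosen paths, the first round in which their records differ is one race with two different winners. By Proposition~\ref{prop:race}(b), the paths are more than $0.01$ apart at some time in $[0,T_n]$.

Cover $Y$ by finitely many sets, say $Q$ of them, within each of which any two paths stay within $0.01$ on $[0,1]$. The number $Q$ does not depend on $n$. One of these sets contains at least $2^n/Q$ of the chosen parameters, and their paths separate after time $1$, while following $\Phi$. Since $\Phi$ is uniformly continuous on $[0,1]\times X$, there is a $\rho>0$, independent of $n$, such that their starting points $\bx_s(1)$ are $(T_n,\rho)$-separated for $f$.

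The topological entropy of $f$ is therefore at least $\ln2/(18\tau)>0$. By~\cite{BGKM}, $f$ is Li-Yorke chaotic. This proves part (iii). The argument used only the properties of the economy listed in Lemma~\ref{lem:real}, so it also applies to the perturbed economies. \qed

\end{document}
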